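# Generalized Singular Value Thresholding without Rearrangement

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the formula of Lu, Zhu, Xu, Yan and Lin for the Generalized Singular Value Thresholding (GSVT) operator

$$\mathbf{Prox}_g^\sigma(\mathbf B)=\arg\min_{\mathbf X}\ \sum_{i=1}^m g(\sigma_i(\mathbf X))+\frac12\|\mathbf X-\mathbf B\|_F^2 .$$

The formula keeps the singular vectors of $\mathbf B$ and applies the scalar proximal operator of $g$ to each singular value. The usual proofs rest on von Neumann's trace inequality, which is itself proved by a rearrangement argument. We show that this step can be removed. It suffices to test every singular value of $\mathbf X$ in every scalar problem and take a weighted sum of the resulting inequalities. The proof uses only the Singular Value Decomposition (SVD) and the inequalities of Cauchy–Schwarz and Bessel. It covers rectangular matrices, arbitrary $g$ and every choice of scalar minimizers, and it never sorts the singular values.

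## Introduction

Low rank models often penalize a matrix by applying a nonconvex function $g$ to its singular values. Let $g:[0,\infty)\to\mathbb R$ and $\mathbf B\in\mathbb R^{m\times n}$, where $m\le n$ after transposing if necessary. Each step of a proximal gradient method for such a model has the form

$$\min_{\mathbf X\in\mathbb R^{m\times n}} F(\mathbf X)=\sum_{i=1}^m g(\sigma_i(\mathbf X))+\frac12\|\mathbf X-\mathbf B\|_F^2. \tag{1}$$

Its scalar counterpart, for $b\ge0$, is

$$\mathbf{Prox}_g(b)=\arg\min_{x\ge0}f_b(x),\qquad f_b(x)=g(x)+\frac12(x-b)^2. \tag{2}$$

For $g(x)=\lambda x$, the reduction of (1) to (2) is Singular Value Thresholding (Cai, Candès, and Shen 2010). The main result of (Lu et al. 2015), given by their Theorems 1 and 2, extends it to every lower bounded $g$. It states that $\mathbf{Prox}_g(\cdot)$ is monotone and that, for an SVD $\mathbf B=\mathbf U\,\mathrm{Diag}(\boldsymbol\sigma(\mathbf B))\mathbf V^T$, problem (1) is solved by

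$$\mathbf X^*=\mathbf U\,\mathrm{Diag}(\boldsymbol\varrho)\mathbf V^T,\qquad \varrho_j\in\mathbf{Prox}_g(\sigma_j(\mathbf B)), \tag{3}$$

where $\varrho_1\ge\cdots\ge\varrho_m$. Their proof quotes the trace inequality (von Neumann 1937)

$$\langle\mathbf X,\mathbf B\rangle=\mathrm{Tr}(\mathbf X^T\mathbf B)\le\sum_{i=1}^m\sigma_i(\mathbf X)\sigma_i(\mathbf B), \tag{4}$$

in which both lists of singular values are nonincreasing. This turns (1) into a problem over ordered vectors, and monotonicity then removes the order constraint.

The shortest earlier derivation that we know is Proposition 1 of (Mazumder, Saldana, and Weng 2018), which already does without monotonicity. However, it quotes the inequality $\|\mathbf X-\mathbf B\|_F\ge\|\boldsymbol\sigma(\mathbf X)-\boldsymbol\sigma(\mathbf B)\|_2$, which is (4) once the squares are expanded. Nonseparable penalties are treated in (Benfenati, Chouzenoux, and Pesquet 2018) and (Bùi, Bùi, and Clason 2025). The former quotes the symmetric version of (4), and the latter takes an abstract version as an axiom. A different derivation, from stationarity, appears in (Wen et al. 2019), but it assumes a concave penalty that is smooth away from zero. Thus the general proofs known to us leave the matrix part of the work inside (4).

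In this work, we prove (3) directly. The standard elementary proof of (4), due to (Mirsky 1975), has two stages. It first expands $\langle\mathbf X,\mathbf B\rangle$ in the singular vectors, and then proves a rearrangement inequality for doubly stochastic matrices. We keep the first stage, and observe that for (1) the definition of $\mathbf{Prox}_g(\cdot)$ makes the second unnecessary.

The ingredients are classical. Summing a scalar inequality against overlaps of eigenvectors is the method behind Klein's inequality (see Petz 1994). The closest argument we know is the proof of the tracial Hölder inequality in (Baumgartner 2011), which uses singular vectors in the same way. Bounding a weighted sum by row and column potentials is weak duality for the assignment problem (Kuhn 1955). Our contribution is to notice that (2) already supplies the potentials, for every $g$.

## Generalized Singular Value Thresholding

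### Reduction to Scalar Problems

All indices run from $1$ to $m$. We write an SVD as $\mathbf B=\sum_j b_j\mathbf u_j\mathbf v_j^T$, where $b_j\ge0$ and the families $\{\mathbf u_j\}\subset\mathbb R^m$ and $\{\mathbf v_j\}\subset\mathbb R^n$ are orthonormal. Zero singular values are included, and no order is assumed.

**Lemma 1.** *Let $\{\mathbf p_i\},\{\mathbf u_j\}\subset\mathbb R^m$ and $\{\mathbf q_i\},\{\mathbf v_j\}\subset\mathbb R^n$ be four orthonormal families. Then every row sum and every column sum of the matrix $w_{ij}=|\mathbf p_i^T\mathbf u_j|\,|\mathbf q_i^T\mathbf v_j|$ is at most $1$.*

*Proof.* By the Cauchy–Schwarz and Bessel inequalities,

$$\Big(\sum_j w_{ij}\Big)^2\le\sum_j(\mathbf p_i^T\mathbf u_j)^2\cdot\sum_j(\mathbf q_i^T\mathbf v_j)^2\le\|\mathbf p_i\|^2\|\mathbf q_i\|^2=1.$$

The same argument applies to columns. □

**Theorem 1.** *Let $g:[0,\infty)\to\mathbb R$ be any function, let $\mathbf B=\sum_jb_j\mathbf u_j\mathbf v_j^T$ be any SVD, and let $\varrho_j\in\mathbf{Prox}_g(b_j)$ for each $j$. Then $\mathbf X^*=\sum_j\varrho_j\mathbf u_j\mathbf v_j^T$ is optimal to (1).*

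*Proof.* Let $e_j=f_{b_j}(\varrho_j)$ be the minimum of $f_{b_j}$. The singular values of $\mathbf X^*$ are the $\varrho_j$, and $\|\mathbf X^*-\mathbf B\|_F^2=\sum_j(\varrho_j-b_j)^2$. Hence $F(\mathbf X^*)=\sum_je_j$.

Take any $\mathbf X$, with SVD $\mathbf X=\sum_ix_i\mathbf p_i\mathbf q_i^T$. Set

$$\alpha_i=g(x_i)+\tfrac12x_i^2-c,\qquad \beta_j=\tfrac12b_j^2-e_j+c,$$

where $c$ is chosen so that $\min_i\alpha_i=0$. The inequality $f_{b_j}(x_i)\ge e_j$ reads

$$x_ib_j\le\alpha_i+\beta_j\qquad\text{for all } i,j. \tag{5}$$

Taking $i$ with $\alpha_i=0$ shows that every $\beta_j\ge0$. Since all $\alpha_i$ and $\beta_j$ are nonnegative, (5) and Lemma 1 give

$$\langle\mathbf X,\mathbf B\rangle=\sum_{i,j}x_ib_j(\mathbf p_i^T\mathbf u_j)(\mathbf q_i^T\mathbf v_j)\le\sum_{i,j}(\alpha_i+\beta_j)w_{ij}\le\sum_i\alpha_i+\sum_j\beta_j. \tag{6}$$

Expanding the square in (1), we conclude that

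$$F(\mathbf X)-\sum_je_j=\sum_i\alpha_i+\sum_j\beta_j-\langle\mathbf X,\mathbf B\rangle\ge0. \tag{7}$$

□

This completes the proof of the GSVT formula. Repeated or zero singular values and rectangular shapes need no separate treatment. When $\mathbf{Prox}_g(b_j)$ has several elements, any of them may be used.

### Proximal Operator of the Penalty

The result of (Lu et al. 2015) also asserts monotonicity, so that the $\varrho_j$ can be chosen in nonincreasing order. Optimality did not need this fact. We include it to recover their whole statement, and the one-line proof is theirs.

**Theorem 2.** *(Lu et al. 2015) If $b>b'$, $p\in\mathbf{Prox}_g(b)$ and $p'\in\mathbf{Prox}_g(b')$, then $p\ge p'$.*

*Proof.* We have $(p-p')(b-b')=[f_b(p')-f_b(p)]+[f_{b'}(p)-f_{b'}(p')]\ge0$. □

Thus, if $b_1\ge\cdots\ge b_m$ and we use the same minimizer for equal $b_j$, then $\varrho_1\ge\cdots\ge\varrho_m$.

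Note that formula (3) presupposes that the scalar minimizers exist. They do if $g$ is lower bounded and lower semicontinuous, since $f_b$ is then coercive and lower semicontinuous. A lower bound alone is not enough: if $g(0)=1$ and $g(x)=0$ for $x>0$, then $\mathbf{Prox}_g(0)$ is empty. The next result shows that Theorem 1 nevertheless covers every solvable instance with lower bounded $g$. Its proof is in the supplementary material.

**Proposition 1.** *Let $g$ be lower bounded. Then (1) has a solution if and only if $\mathbf{Prox}_g(b_j)$ is nonempty for every $j$.*

## Comparison with Previous Proofs

A derivation that quotes (4) takes only a few lines. However, (4) is the same result in another form: it implies the GSVT formula, and the converse also holds.

**Proposition 2.** *For all $\mathbf X,\mathbf B\in\mathbb R^{m\times n}$, there are a continuous $g\ge0$ and an ordered choice of $\boldsymbol\varrho$ in (3) for which the inequality $F(\mathbf X)\ge F(\mathbf X^*)$ is exactly (4).*

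The proof is in the supplementary material. In view of this equivalence, we compare complete arguments, with the proof of (4) included.

Mirsky's route to (4), presented for rectangular matrices in (Younes 2024), needs the rearrangement inequality

$$\sum_{i,j}w_{ij}x_ib_j\le\sum_ix_ib_i. \tag{8}$$

Here both sequences are nonnegative and nonincreasing, and the weights are nonnegative with row and column sums at most $1$. To prove (8), one writes both sequences as sums of successive differences, bounds the total weight of each leading $k\times l$ block by $\min(k,l)$, and sums back. A variant performs this summation by parts on the matrices themselves (Grigorieff 1991). Another route uses Birkhoff's theorem, as in (Hoffman and Wielandt 1953), followed by the scalar rearrangement inequality.

Table 1: Steps in a complete proof that (3) is optimal, with (4) proved by Mirsky's route.

| Step | Lu et al. | Mazumder et al. | This work |
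|---|---|---|---|
| Expansion in singular vectors, with row and column bounds | yes | yes | yes |
| Sorting of the singular values | yes | yes | no |
| Rearrangement inequality (8) | yes | yes | no |
| Intermediate minimization over vectors | yes | yes | no |
| Monotonicity of $\mathbf{Prox}_g(\cdot)$ | yes | no | no |

No new lemma replaces the steps omitted in Table 1. In their place we use (5), which is the definition of a scalar minimizer, and one normalizing constant $c$. The saving comes from using $f_{b_j}(x_i)\ge e_j$ for all pairs $(i,j)$. The earlier proofs use it only for $i=j$, so they must first show that matching the singular values in order is best.

## Conclusions

This paper gave a self-contained proof of the GSVT theorem of (Lu et al. 2015). Optimality for the matrix problem follows from one weighted sum of scalar optimality inequalities, without von Neumann's inequality, rearrangement or monotonicity. The argument uses the fact that the penalty is a sum over the singular values, as it is in GSVT. For nonseparable penalties, (4) remains the natural tool.

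# Supplementary Material

Neither proposition is used in the proofs of Theorems 1 and 2.

## 1 Proof of Proposition 1

*Proof.* Sufficiency is Theorem 1. For necessity, let $e_j=\inf_{x\ge0}f_{b_j}(x)$, which is finite. The derivation of (5)–(7) used only $f_{b_j}(x_i)\ge e_j$, so it remains valid. Also, $F(\sum_jt_j\mathbf u_j\mathbf v_j^T)=\sum_jf_{b_j}(t_j)$ for all $t_j\ge0$. Hence $\inf F=\sum_je_j$.

Let $\mathbf X$ solve (1). By (7), both inequalities in (6) are equalities. Fix $j$. It suffices to find $i$ with equality in (5), since then $x_i\in\mathbf{Prox}_g(b_j)$.

Case 1: $\beta_j=0$. Choose $i$ with $\alpha_i=0$. Then $0\le x_ib_j\le\alpha_i+\beta_j=0$.

Case 2: $\beta_j>0$. Equality in the last step of (6) forces $\sum_iw_{ij}=1$, so $w_{ij}>0$ for some $i$. The preceding step is the sum of the termwise bounds

$$x_ib_j(\mathbf p_i^T\mathbf u_j)(\mathbf q_i^T\mathbf v_j)\le x_ib_jw_{ij}\le(\alpha_i+\beta_j)w_{ij}.$$

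Each of these must be an equality. Dividing by $w_{ij}$ gives $x_ib_j=\alpha_i+\beta_j$. □

## 2 Proof of Proposition 2

*Proof.* Let $x_1\ge\cdots\ge x_m$ and $b_1\ge\cdots\ge b_m$ be the singular values of $\mathbf X$ and $\mathbf B$. Put $b_{m+1}=0$ and $d_k=b_k-b_{k+1}\ge0$. With $s_+=\max(s,0)$, define

$$g(t)=\sum_kd_k(t-x_k)_++\tfrac12(x_1^2-t^2)_+ .$$

This function is continuous and nonnegative. Since $b_j=\sum_{k\ge j}d_k$, for $t\ge0$ we have

$$f_{b_j}(t)=\sum_{k<j}d_k(t-x_k)_+-\sum_{k\ge j}d_k\min(t,x_k)+\tfrac12\max(t^2,x_1^2)+\tfrac12b_j^2 .$$

Every term, taken with its sign, is minimized at $t=x_j$. So we may take $\varrho_j=x_j$ in (3). Then $\mathbf X$ and $\mathbf X^*$ have the same singular values, and

$$F(\mathbf X)-F(\mathbf X^*)=\langle\mathbf X^*,\mathbf B\rangle-\langle\mathbf X,\mathbf B\rangle=\sum_jx_jb_j-\langle\mathbf X,\mathbf B\rangle .$$

□
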